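# The approximability of low-latency virtual backbones

Claude

*Autonomous unpublished manuscript*

**Abstract**

A latency-$s$ connected dominating set (CDS) of a network is a set of relays through which any two nodes can communicate along a path of length at most $s$. Validi and Buchanan showed that its minimum size is NP-hard to approximate within $\alpha\ln n$ for some constant $\alpha>0$, where $n$ is the number of nodes. We strengthen this result in two ways, both for undirected graphs with hop-based distances. First, we determine the threshold for $s=2$: the ratio $(2-\varepsilon)\ln n$ is NP-hard for every $\varepsilon>0$, while the greedy algorithm achieves $1+2\ln n$. Second, when $s$ is part of the input, no polynomial-time algorithm achieves the ratio $n^{1/8-\varepsilon}$ unless NP = ZPP, even if $s\le n^\varepsilon$. Under the randomized exponential time hypothesis, no single polynomial time bound suffices to achieve this ratio for all fixed $s$. We do not know whether the exponent $1/8$ is optimal; a simple algorithm achieves $O(\sqrt{sn\log n})$.

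**Keywords:** connected dominating set; latency; hop constraint; hardness of approximation; set cover; list recovery

## 1 Introduction

Distant nodes of a wireless network communicate through relays. A designer would like to use few relays and still deliver every message quickly. Validi and Buchanan (2019) formalized this goal with the following notion, which we state for hop-based distances.

**Definition 1** (latency-$s$ CDS). *A set $D\subseteq V$ is a latency-$s$ CDS of a graph $G=(V,E)$ if every two vertices are joined by a path that has at most $s$ edges and has all of its interior vertices in $D$.*

**Problem:** The minimum latency-$s$ CDS problem.
**Input:** A graph $G$ and an integer $s$.
**Output:** A latency-$s$ CDS of minimum cardinality, if one exists.

Feasibility is easy to decide, since it amounts to $\operatorname{diam}(G)\le s$. Optimization is harder. Theorem 1 and Corollary 1 of Validi and Buchanan reduce from hitting set and rule out the ratio $\alpha\ln n$ for an unspecified constant $\alpha>0$, already when $s=2$.

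This leaves two questions. What is the correct constant when $s=2$? And how much harder does the problem become for larger $s$? We show that the constant is $2$, and that for larger $s$ the ratio must be a power of $n$ unless NP = ZPP.

### 1.1 Previous Work

On graphs of diameter two, a latency-2 CDS is the same as the *minimum routing cost CDS* of Ding et al. (2010). They give the ratio $(1-\ln2)+2\ln\Delta$, where $\Delta$ is the maximum degree. They also exclude $\rho\ln\Delta$ for $\rho<1$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. These bounds differ by a factor of two, which we close.

Kuo (2018) considers a variant in which the number of relays between two nodes may be twice the minimum. Reducing from MIN-REP, he excludes the ratio $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial-time algorithms. Results for related directed problems are also subpolynomial in $n$. Dinur and Manurangsi (2018) obtain, under the exponential time hypothesis (ETH), a bound for directed Steiner network that is polynomial only in the number of demand pairs. Belgi and Nutov (2026), among several concurrent works, exclude $2^{\log^{1-\varepsilon}n}$ for directed Steiner tree under the Satisfiability Hypothesis. We know of no published polynomial lower bound for latency-$s$ CDS.

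Our proofs draw on several known ideas. Section 2 follows the set cover reductions of Feige (1998) and Moshkovitz (2015), with rectangles in place of partition systems, and it uses the splitting method of Naor et al. (1995).

In Section 3, the use of list recovery to obtain a polynomial gap for a monotone minimization problem is in the spirit of Umans (1999). Random demands appear in a reduction of Charikar et al. (2011). Forcing straight paths by convexity goes back to Behrend (1946); see Hesse (2003) and Coppersmith and Elkin (2006). Belgi and Nutov also replace the PCP theorem by algebraic tests, and they charge a path to its first error. Our charge to the first light prefix is analogous.

### 1.2 Notation and Terminology

All graphs $G$ are simple and undirected, have $n$ vertices, and have unit edge lengths. Bidirecting the edges transfers our lower bounds to the directed, edge-weighted model of Validi and Buchanan. We write $\gamma_s(G)$ for the minimum size of a latency-$s$ CDS, with $\gamma_s(G)=\infty$ if there is none. We let $[N]=\{1,\dots,N\}$ and assume $0<\varepsilon<1/8$.

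Our randomized reduction samples uniformly from finite sets. Simulating this with coin flips changes its success probability negligibly. Its guarantee for "yes" instances holds for every outcome.

### 1.3 Our Contributions

In Section 2, we show by a deterministic reduction that approximating $\gamma_2(G)$ within $(2-\varepsilon)\ln n$ is NP-hard. This matches the greedy algorithm and shows that the coefficient 2 of Ding et al. is optimal unless P = NP.

In Section 3, we exclude the ratio $n^{1/8-\varepsilon}$ unless NP = ZPP, when $s$ is part of the input and $s=\operatorname{diam}(G)\le n^\varepsilon$. The proof does not use the PCP theorem. Under randomized ETH, the same reduction gives time lower bounds for fixed $s$.

In Section 4, we record an $O(\sqrt{sn\log n})$-approximation, which limits how far the exponent can be raised.

In Section 5, we list what remains open.

## 2 The Approximation Threshold for Latency-2 CDS

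In this section, we reduce from the following problem.

**Problem:** Label Cover.
**Input:** A bipartite multigraph $(X,Y,F)$ with no isolated vertices, and a partial map $\pi_f$ from labels to labels for each $f\in F$.
**Output:** A labeling that satisfies the largest fraction of edges, where $f=(x,y)$ is satisfied if $\pi_f$ sends the label of $x$ to the label of $y$.

The optimal fraction is the *value* of the instance. Let $N$ be the instance size. Dinur and Steurer (2014, Corollary 1.4 of the arXiv version) prove that, with labels in $[N]$, it is NP-hard to distinguish value $1$ from value at most $(\log N)^{-3}$.

**Theorem 1.** *For every $\varepsilon$ there is a deterministic polynomial-time algorithm that turns a Label Cover instance of sufficiently large size $N$ into a graph $G$ and an integer $k$ such that:*

- *if the value is $1$, then $\operatorname{diam}(G)=2$ and $\gamma_2(G)\le k$;*
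- *if the value is at most $(\log N)^{-3}$, then $\gamma_2(G)>(2-\varepsilon)k\ln n$.*

The factor 2 arises because $n$ vertices give about $n^2$ pairs to cover. A relay, however, covers a product set of pairs. We first show that product sets can be as inefficient as arbitrary random sets.

### 2.1 Avoiding Rectangles

A *pattern* of size $h$ consists of distinct labels $\tau_1,\dots,\tau_h$ and pairs $j_1,\dots,j_h\in[d]^2$. Two maps $\phi,\psi$ from labels to $[d]$ *avoid* the pattern if $(\phi(\tau_i),\psi(\tau_i))\ne j_i$ for every $i$.

**Lemma 1.** *Fix a power of two $d\ge4$. In time $(N2^\ell)^{O(1)}$ one can construct a family $\mathcal A$ of maps $[N]\to[d]$ such that every pattern of size at most $\ell$ is avoided by some $\phi,\psi\in\mathcal A$, and*

$$|\mathcal A|\le 2N\exp\left(\frac{\ell}{2d^2-2}+o(\ell)\right).$$

*Proof.* Let $\lambda=\lceil\sqrt\ell\rceil$ and $b=\lceil(1-d^{-2})^{-\lambda/2}\rceil$. We first treat patterns of size at most $\lambda$ with labels in $[\ell^2]$.

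Draw maps $\phi_1,\dots,\phi_b,\psi_1,\dots,\psi_b$ whose $2b\ell^2$ values are uniform and $4\lambda$-wise independent. Fix a pattern of size $h\le\lambda$, and let $Z$ count the pairs $(\phi_i,\psi_{i'})$ that avoid it. With $p=(1-d^{-2})^h$, we have $\mathbb EZ=b^2p\ge1$. Two pairs that share exactly one map both avoid the pattern with probability

$$(1-2d^{-2}+d^{-3})^h\le p^2e^{2\lambda/d^3}\le p^2b.$$

Hence $\mathbb EZ^2\le b^2p+2b^4p^2+b^4p^2\le4(\mathbb EZ)^2$, and so $\Pr[Z>0]\ge1/4$.

Polynomials of degree less than $4\lambda$ over a binary field of order $O(b\ell^2)$ give a suitable sample space of size $2^{O(\ell)}$. There are $2^{O(\lambda\log\ell)}$ patterns. Repeatedly choose a sample point that handles at least a quarter of the remaining patterns. This produces a family $\mathcal A_0$ of $O(b\lambda\log\ell)$ maps that handles all of them.

Now consider patterns of size at most $\ell$ with labels in $[N]$. Fredman et al. (1984) give an explicit family of fewer than $2N$ maps $H:[N]\to[\ell^2]$ such that every set of at most $\ell$ labels is mapped injectively by some member. Choose such an $H$, a partition of $[\ell^2]$ into $\lambda$ possibly empty intervals, and a member of $\mathcal A_0$ for each interval. These choices define a map on $[N]$: apply $H$, and then apply the member assigned to the resulting interval. Let $\mathcal A$ contain all maps obtained in this way.

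Given a pattern, take $H$ injective on its labels, and take intervals containing at most $\lambda$ of their images each. Avoiding the pattern on each interval avoids it entirely. Finally,

$$|\mathcal A|\le2N(\ell^2+1)^\lambda|\mathcal A_0|^\lambda=2Nb^\lambda e^{o(\ell)},$$

and $b^\lambda\le2^\lambda\exp(\lambda^2/(2d^2-2))$. □

### 2.2 The Reduction

*Proof of Theorem 1.* Let $\eta=\varepsilon/8$ and $\ell=\lceil C\ln N\rceil$. The constants $d$ and $C$ are chosen below. Take $\mathcal A$ from Lemma 1.

Make $N\deg(x)$ *copies* of each $x\in X$, and let $\mathcal X$ be the set of all copies. Call the elements of $[d]^2$ *slots*. A *gadget* $g$ consists of a vertex $y\in Y$ and, for each slot $j$, an edge $f_j$ at $y$ and a copy $\xi_j$ of the other end of $f_j$. There are $N^{O(d^2)}$ gadgets; number them in binary. The graph $G$ has three kinds of vertices.

1. Each gadget $g$ has two vertex sets $A_g$ and $B_g$, each a copy of $\mathcal A$.
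2. There is a *relay* $(j,\xi,\sigma)$ for each slot $j$, copy $\xi$ and label $\sigma$. For a gadget $g$, a slot $j=(i,i')$ and a label $\sigma$ with $\tau=\pi_{f_j}(\sigma)$ defined, join $(j,\xi_j,\sigma)$ to all $\phi\in A_g$ with $\phi(\tau)=i$ and all $\psi\in B_g$ with $\psi(\tau)=i'$.
3. There are $O(\log N)$ *helpers*. One is adjacent to every other vertex outside $\bigcup B_g$, and one to every other vertex outside $\bigcup A_g$. For each bit position and each $\iota\in\{0,1\}$, a further helper is adjacent to $A_g$ when $g$ has bit $\iota$ in that position, and to $B_g$ when it does not.

Every nonadjacent pair has a helper as a common neighbor, except for the pairs in the sets $A_g\times B_g$. The common neighbors of those pairs are all relays.

Let $k$ be $d^2|\mathcal X|$ plus the number of helpers. For large $N$ we have $k\le(1+\eta)d^2|\mathcal X|$. Moreover,

$$\ln n\le\frac{\ell}{2d^2-2}+o(\ell)+O(d^2\ln N).$$

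Choose $d$, and then $C$, so large that $\ln n\le(1+\eta)\ell/(2d^2)$ for large $N$. Then

$$(2-\varepsilon)k\ln n\le(1-4\eta)(1+\eta)^2\ell|\mathcal X|\le(1-\eta)\ell|\mathcal X|. \tag{1}$$

Suppose that some labeling satisfies every edge. Select the helpers and all relays $(j,\xi,\sigma)$ in which $\sigma$ is the label of the vertex copied by $\xi$. Consider a gadget $g$ whose vertex $y$ has label $\tau$. A pair $(\phi,\psi)\in A_g\times B_g$ is served by the selected relay $(j,\xi_j,\sigma)$ with $j=(\phi(\tau),\psi(\tau))$. This proves the first item.

Now suppose that $D$ is a latency-2 CDS with $|D|\le(1-\eta)\ell|\mathcal X|$. Define the lists $D(j,\xi)=\{\sigma:(j,\xi,\sigma)\in D\}$. Draw a gadget by choosing $y$ with probability $\deg(y)/|F|$ and then, independently for each slot, a uniform edge $f_j$ at $y$ and a uniform copy $\xi_j$ of its other end. Each $\xi_j$ is uniform on $\mathcal X$. By Markov's inequality, with probability at least $\eta$,

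$$\sum_j|D(j,\xi_j)|\le\ell.$$

In such a gadget, the lists of two different slots must contain labels with the same projection to $y$. Otherwise, the distinct pairs of a projected label and its slot form a pattern of size at most $\ell$. By Lemma 1, some pair in $A_g\times B_g$ would then have no common neighbor in $D$.

Hence there are fixed slots $j\ne j'$ such that, with probability at least $\eta/d^4$, both lists have size at most $\ell$ and contain labels with the same projection. Label each $x\in X$ by choosing a uniform copy $\xi$ of it and a uniform element of $D(j,\xi)$. Label each $y\in Y$ by choosing a uniform edge $f'$ at $y$, a uniform copy $\xi'$ of its other end, and a uniform $\sigma'\in D(j',\xi')$, and assigning $\pi_{f'}(\sigma')$. Use an arbitrary label whenever these rules are undefined.

For a uniform edge $f=(x,y)$, the tuple $(f,\xi,f',\xi')$ is distributed as $(f_j,\xi_j,f_{j'},\xi_{j'})$. The expected fraction of satisfied edges is therefore at least $\eta/(d^4\ell^2)$, which exceeds $(\log N)^{-3}$ for large $N$. Together with (1), this proves the second item. □

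**Corollary 1** (Threshold for $s=2$). *The minimum latency-2 CDS problem has a polynomial-time $(1+2\ln n)$-approximation. For every $\varepsilon$, it is NP-hard to approximate within $(2-\varepsilon)\ln n$.*

*Proof.* The problem is a set cover problem on fewer than $n^2$ nonadjacent pairs, so the greedy algorithm has the stated ratio (Chvátal, 1979). For hardness, apply Theorem 1 and answer "no" if $\operatorname{diam}(G)>2$. Otherwise, compare the size of the approximate solution with $(2-\varepsilon)k\ln n$. □

## 3 The Polynomial Inapproximability of Latency-$s$ CDS

In this section, we reduce from an NP-complete problem of Karp (1972).

**Problem:** Exact Cover.
**Input:** A 0-1 matrix $A$ with $\nu$ columns and encoding length $|A|$.
**Question:** Is there an $x\in\{0,1\}^\nu$ with $Ax=\mathbf 1$?

**Theorem 2.** *For every $\varepsilon$ there are constants $c_1,c_2$ and a randomized algorithm with the following behavior. Given $A$ and an integer $\beta\in[\nu]$, it runs in time $O((|A|2^{\nu/\beta})^{c_1})$ and creates a graph $G$ and integers $s,k$ such that:*

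- *$s=c_2\beta+1\le n^\varepsilon$;*
- *if $A$ is a "yes" instance, then always $\operatorname{diam}(G)=s$ and $\gamma_s(G)\le k$;*
- *if $A$ is a "no" instance, then $\gamma_s(G)>kn^{1/8-\varepsilon}$ with probability at least $1/2$.*

A short path in $G$ will spell out a word that proposes solutions to $Ax=\mathbf 1$. Along the way it maintains two fingerprints of the letters read so far and performs random linear tests. Alternate layers expose one fingerprint and hide the other under a random mask. A true solution needs just one exposed value for each fingerprint seed and layer. Conversely, a backbone that offers few exposed values can follow only a few words, and in a "no" instance the tests reject all of them.

We first fix the parameters. Choose an integer $t\ge6$ with

$$\frac{t-5}{8t+22}\ge\frac18-\varepsilon\qquad\text{and}\qquad 8t\varepsilon\ge1.$$

Split the columns into $\beta$ blocks of size at most $\lceil\nu/\beta\rceil$. A *letter* is one of the $d=2^{\lceil\nu/\beta\rceil}$ bit strings of that length, identified with an element of $[d]$. It specifies a 0-1 assignment to a block, with surplus bits ignored. A word of length $m=(2t+4)\beta$ thus lists $2t+4$ vectors in $\{0,1\}^\nu$.

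Let $c=2t+6$ and $M=(1+dm)^c$. Let $q$ be the least prime with $q\ge M^4$; in particular, $q>\nu$. Set

$$L=q^t,\qquad R=q^{t+3},\qquad K=RL=q^{2t+3},\qquad \delta=q^{-t-2},$$

$$\Sigma=\mathbb F_q^{2t+4},\qquad S=|\Sigma\times\mathbb F_q|=q^{2t+5}.$$

### 3.1 Fingerprints

For every *seed* $r\in[R]$, position $i\in[m]$ and letter $b$, choose an independent uniform permutation $\pi_{r,i,b}$ of $\Sigma$. The fingerprint $h_r$ of the empty word is $0$. For a word $y'$ of length $i-1$, let

$$h_r(y'b)=\pi_{r,i,b}(h_r(y')).$$

The next lemma is a list-recovery property. It needs some care because words that collide once continue to collide under a common suffix.

**Lemma 2.** *With probability at least $3/4$, the following holds for every $i\in[m]$ and every $\theta:[R]\times\Sigma\to[0,1]$ with $\sum_{r,a}\theta(r,a)\le RL$. Fewer than $K$ words $y\in[d]^i$ satisfy*

$$\frac1R\sum_{r}\theta(r,h_r(y))\ge\delta. \tag{2}$$

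*Proof.* For $C\subseteq[d]^i$ with $i\ge1$, let $C_b=\{y':y'b\in C\}$. Say that $y'b\in C$ *yields* under $r$ if some word of $C$ with a smaller last letter has the same value of $h_r$. Define a *rank* recursively. The empty word has rank zero, and

$$\rho_C(y'b,r)=\rho_{C_b}(y',r)+\begin{cases}1&\text{if $y'b$ yields under $r$ in $C$,}\\0&\text{otherwise.}\end{cases}$$

We show that words of low rank rarely collide, and that high ranks are rare.

*Step 1.* For all $r$, $a$ and $u\ge0$, at most $(1+di)^u$ words $y\in C$ have $h_r(y)=a$ and $\rho_C(y,r)\le u$.

We use induction on $i$; the case $i=0$ is clear. Let $b_0$ be the smallest last letter among the words of $C$ with value $a$. Those ending in $b$ come from words of $C_b$ with the single value $\pi_{r,i,b}^{-1}(a)$, and they yield if $b>b_0$. For $u=0$ the count is therefore at most one. For $u\ge1$ it is at most

$$(1+d(i-1))^u+(d-1)(1+d(i-1))^{u-1}\le(1+di)^u.$$

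In particular, the count is at most $M$ whenever $u\le c$.

*Step 2.* Let $N_u(C)$ count the pairs $(y,r)\in C\times[R]$ of rank at least $u$. Let $Y_u(C)$ count the pairs $(y'b,r)$ that yield in $C$ and have $\rho_{C_b}(y',r)=u$. Then

$$N_{u+1}(C)=\sum_bN_{u+1}(C_b)+Y_u(C). \tag{3}$$

We claim that, with probability at least $3/4$,

$$Y_u(C)\le\frac3q\sum_bN_u(C_b)+M^2|C| \tag{4}$$

for all $i\in[m]$, all $0\le u<c$, and all $C\subseteq[d]^i$ with $1\le|C|\le K$.

Fix $i,u,C$ and condition on the permutations at positions before $i$. Call $(r,b,a)$ *active* if $h_r(y')=a$ for some $y'\in C_b$. Its weight $\mu$ is the number of these $y'$ with $\rho_{C_b}(y',r)=u$. By Step 1, $\mu\le M$. The total weight $W$ is at most $\sum_bN_u(C_b)$.

Reveal the values $\pi_{r,i,b}(a)$ of the active triples in nondecreasing order of $b$. Given the past, each value is uniform on at least $|\Sigma|-K$ elements. The words belonging to the triple yield exactly when this value equals one revealed for the same $r$ and a smaller $b$. There are at most $K$ such values, so this has conditional probability at most $K/(|\Sigma|-K)\le2/q$.

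Since $2^z\le1+z$ on $[0,1]$, each triple multiplies the conditional expectation of $2^{Y_u(C)/M}$ by at most $1+2\mu/(qM)\le2^{3\mu/(qM)}$. Thus $\mathbb E\,2^{Y_u(C)/M}\le2^{3W/(qM)}$. By Markov's inequality, (4) fails with probability at most $2^{-M|C|}$. The claim follows because

$$mc\sum_{j\ge1}d^{mj}2^{-Mj}\le\frac14.$$

*Step 3.* Assume (4). Let $n_u$ be the maximum of $N_u(C)/|C|$ over all nonempty $C\subseteq[d]^i$ with $0\le i\le m$ and $|C|\le K$. Then $n_0=R$. Since $\sum_b|C_b|=|C|$, induction on $i$ using (3) and (4) gives

$$N_{u+1}(C)\le i\left(\frac{3n_u}{q}+M^2\right)|C|.$$

Hence $n_{u+1}\le(3m/q)n_u+mM^2$. As $3m/q\le q^{-1/2}\le1/2$,

$$n_c\le q^{-c/2}R+2mM^2=1+2mM^2\le q/2.$$

Suppose now that a set $C$ of $K$ words satisfies (2). Pairs of rank at least $c$ contribute at most one each to the sum below. By Step 1, the other pairs use each $(r,a)$ at most $M$ times. Therefore

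$$Kq=K\delta R\le\sum_{y\in C}\sum_r\theta(r,h_r(y))\le N_c(C)+MRL\le\frac{Kq}2+MK.$$

This contradicts $q\ge M^4$. □

### 3.2 Probes

A *probe* is a small layered graph. All probes use the same permutations. Let $T=2m$. A random probe is specified by the following independent uniform choices:

- seeds $r,r'\in[R]$;
- test vectors $\lambda_1,\dots,\lambda_{2t+4}$ over $\mathbb F_q$, indexed by the rows of $A$;
- masks $z_1,\dots,z_T\in\Sigma\times\mathbb F_q$.

The probe reads a word while keeping a *state* $(a,a',\zeta)\in\Sigma\times\Sigma\times\mathbb F_q$, initially $(0,0,0)$. Suppose that the $i$th letter is $b$ and belongs to the $l$th vector of the word. Let $\bar b\in\{0,1\}^\nu$ agree with $b$ on the current block and vanish elsewhere. The next state is

$$\big(\pi_{r,i,b}(a),\ \pi_{r',i,b}(a'),\ \zeta+\lambda_l^{\top}A\bar b\big).$$

If this letter completes the $l$th vector, the move is permitted only when the new third coordinate equals $\lambda_l^{\top}\mathbf 1$. That coordinate is then reset to zero. Thus a word can be read to its end exactly when, for each $l$, its $l$th vector $x$ satisfies $\lambda_l^{\top}(Ax-\mathbf 1)=0$. We call such a word *accepted*.

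Each of the $T$ layers of the probe is a subset of

$$U=[R]\times\Sigma\times(\Sigma\times\mathbb F_q).$$

Every state $(a,a',\zeta)$ at time $i\in[m]$ has two representatives:

$$\big(r,\ a,\ (a',\zeta)+z_{2i-1}\big)\text{ in layer }2i-1,\qquad \big(r',\ a',\ (a,\zeta)+z_{2i}\big)\text{ in layer }2i.$$

Join these two representatives. For $i<m$, also join the second to the first representative of each permitted successor state. The *start vertices* are the first representatives of the permitted successors of the initial state.

A *run* is a path that begins at a start vertex and visits layers $1,\dots,T$ in order. Within a layer, different states have different representatives. Hence the runs are exactly the traces of the accepted words.

**Lemma 3.** *Suppose that $A$ is a "no" instance and that the conclusion of Lemma 2 holds. Fix $D_1,\dots,D_T\subseteq U$ with $\sum_j|D_j|\le RSL$. With probability at least $3/4$, a random probe has no run whose $j$th vertex lies in $D_j$ for every $j$.*

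*Proof.* Define $\theta_j(r,a)=|\{z:(r,a,z)\in D_j\}|/S$. Each $\theta_j$ takes values in $[0,1]$ and has total at most $RL$. For a word $y$ of length $i\ge1$, let

$$p(y)=\frac1R\sum_r\theta_{2i-1}(r,h_r(y)),\qquad p'(y)=\frac1R\sum_r\theta_{2i}(r,h_r(y)).$$

Call $y$ *heavy* if it is empty or $\max\{p(y),p'(y)\}\ge\delta$, and *light* otherwise. These notions do not depend on the probe. By Lemma 2, there are at most $2K$ heavy words of each length.

Fix a word $y$ of length $i\ge 1$. Consider the event that $y$ can be read and that the two representatives of the resulting state lie in $D_{2i-1}$ and $D_{2i}$. Condition on the seeds and the test vectors. Because the masks are independent and uniform, the event has probability at most

$$\theta_{2i-1}(r,h_r(y))\,\theta_{2i}(r',h_{r'}(y)).$$

Averaging over the independent seeds gives the bound $p(y)p'(y)$, which is less than $\delta^2$ if $y$ is light.

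Suppose that a run as in the statement exists, and consider its word. If the word has a light prefix, then the shortest one extends a heavy word by one letter. There are at most $2Kdm$ such extensions. This case therefore has probability at most $2Kdm\delta^2=2dm/q$.

Otherwise, the word is heavy and accepted. For every $x\in\{0,1\}^\nu$, the vector $Ax-\mathbf 1$ is nonzero over the integers, and it remains nonzero modulo $q>\nu$. A fixed word is thus accepted with probability $q^{-(2t+4)}$. This case has probability at most $2Kq^{-(2t+4)}=2/q$. The two bounds sum to less than $1/4$. □

### 3.3 The Graph

We now overlay many probes so that they share vertices, while preventing a short path from switching between them.

Let $\kappa=3t+6$ and $Q=\{0,\dots,q-1\}^\kappa$. For $v\in Q$, write $\hat v=(v,\|v\|^2)\in\mathbb Z^{\kappa+1}$. A *line* is a pair $(w,v)\in Q\times Q$. Its points are

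$$p_j=(w,0)+j\hat v,\qquad j\in[T].$$

All of these points lie in the box $P=\{0,\dots,(T+1)q-1\}^\kappa\times\{0,\dots,T\kappa q^2-1\}$. Since $(T+1)^\kappa T\kappa\le M^2\le q$, we have $q^\kappa\le|P|\le q^{\kappa+3}$. For $j\in[T]$, create the vertex set $V_j=\{j\}\times P\times U$ and place it at *level* $j$.

On each line, perform $\lceil R/8\rceil$ *trials*. A trial draws an independent random probe. Discard it if its first seed equals the first seed of a probe already kept on that line, or if the same is true of its second seed. Otherwise, keep it and copy its edges into $G$, sending its vertex $u$ in layer $j$ to $(j,p_j,u)$. Probes kept on the same line are then vertex-disjoint.

For each kept probe $e$, add two *terminals*. The terminal $\alpha_e$ is at level $0$ and is adjacent to the start vertices of $e$. The terminal $\omega_e$ is at level $T+1$ and is adjacent to the last layer of $e$. At most $q^{2\kappa}R=q^{7t+15}$ probes are kept; number them in binary.

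Finally, add *chains*, which are paths of new vertices with one vertex at each of the levels $1,\dots,T$.

- For each bit position and each $\iota\in\{0,1\}$, add a chain. Join its first vertex to $\alpha_e$ when $e$ has bit $\iota$ in that position. Join its last vertex to $\omega_e$ when $e$ does not.
- Add a *left chain* whose first vertex is adjacent to every $\alpha_e$, and a *right chain* whose last vertex is adjacent to every $\omega_e$. Join each vertex of these two chains to all other vertices at its own level.

The chains contain at most $q$ vertices in total. Set $s=T+1$.

**Lemma 4.** *Every latency-$s$ CDS of $G$ contains a run of each kept probe. Conversely, a set that contains all chain vertices and a run of each kept probe is a latency-$s$ CDS.*

*Proof.* For the first assertion, note that no edge changes the level by more than one. A path of length at most $s$ from $\alpha_e$ to $\omega_e$ must therefore rise one level at every step. Its interior is either a single chain or lies in $\bigcup_jV_j$. No chain is adjacent to both $\alpha_e$ and $\omega_e$, so the second case holds.

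Let $(w,v)$ be the line of $e$. The interior of the path moves from $p_1$ to $p_T$ by displacements $\hat v_1,\dots,\hat v_{T-1}$. Thus $\sum_jv_j=(T-1)v$ and $\sum_j\|v_j\|^2=(T-1)\|v\|^2$. It follows that $\sum_j\|v_j-v\|^2=0$, so the path visits $p_1,\dots,p_T$.

The index $j$ and the points $p_j,p_{j+1}$ determine the line. Every interior edge of the path therefore belongs to a probe kept on $(w,v)$. These probes are vertex-disjoint and the path starts in $e$, so its interior is a run of $e$.

For the converse, the runs serve the pairs $\alpha_e,\omega_e$. For $e\ne e'$, a bit in which they differ gives a chain joining $\alpha_e$ to $\omega_{e'}$ in $s$ steps. Two terminals at the same level have a common neighbor on the left or right chain. A vertex at level $j\in[T]$ reaches every $\alpha_e$ in at most $j+1$ steps along the left chain, and every $\omega_e$ in at most $T-j+2$ steps along the right chain. Two vertices at levels $j,j'\in[T]$ are joined through the left chain in at most $|j-j'|+2$ steps. All of these lengths are at most $s$. □

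### 3.4 The Gap

*Proof of Theorem 2.* We have $|U|=q^{5t+12}$. Counting the sets $V_j$, the terminals and the chains gives

$$q^{8t}\le n<q^{8t+22}.$$

Since $q\le2M^4$, the running time is as claimed. Also, $s=(4t+8)\beta+1\le q\le n^\varepsilon$. Let $k=q^{6t+18}$.

Suppose that $Ax=\mathbf 1$, and let $y$ be the word that lists $x$ exactly $2t+4$ times. Every probe accepts $y$. Write $y_{\le i}$ for its prefix of length $i$. Select all chain vertices and all vertices

$$\big(j,\ p,\ (r,\ h_r(y_{\le\lceil j/2\rceil}),\ z)\big),\qquad j\in[T],\ p\in P,\ r\in[R],\ z\in\Sigma\times\mathbb F_q.$$

This set contains the run of $y$ in every kept probe. Its size is at most

$$q+T|P|RS\le q+Tq^{6t+17}\le k.$$

By Lemma 4, it is a latency-$s$ CDS. The terminals of a probe are $s$ levels apart, so $\operatorname{diam}(G)=s$.

Now suppose that $A$ is a "no" instance. Fix permutations for which the conclusion of Lemma 2 holds, and let

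$$B=\tfrac12q^\kappa RSL=\tfrac12q^{7t+14}.$$

The sets $V_j$ do not depend on the trials. Fix $D\subseteq\bigcup_jV_j$ with $|D|\le B$. For a given line, let $D_j=\{u:(j,p_j,u)\in D\}$. For fixed $v$ and $j$, different values of $w$ give different points $p_j$. The average of $\sum_j|D_j|$ over all lines is therefore at most $B/q^\kappa=RSL/2$. Hence at least half of the lines satisfy the size hypothesis of Lemma 3.

Consider a trial on such a line, conditioned on all earlier trials. Fewer than $R/8$ probes have been kept on the line, so the new probe is discarded with probability at most $1/4$. By Lemma 3, it has a run in $D$ with probability at most $1/4$. With conditional probability at least $1/2$, the trial therefore produces a kept probe with no run in $D$.

There are at least $q^{2\kappa}R/16=qB/8$ such trials. So $D$ contains a run of every kept probe with probability at most $2^{-qB/8}$. There are at most $q^{(8t+22)B}$ choices of $D$, and

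$$q^{(8t+22)B}\,2^{-qB/8}\le\frac14.$$

Adding the failure probability of Lemma 2 and applying Lemma 4, we conclude that, with probability at least $1/2$,

$$\gamma_s(G)>B\ge kq^{t-5}\ge kn^{(t-5)/(8t+22)}\ge kn^{1/8-\varepsilon}.\qquad\square$$

**Corollary 2** (Inapproximability). *Unless NP = ZPP, for every $\varepsilon$ there is no polynomial-time $n^{1/8-\varepsilon}$-approximation for the minimum latency-$s$ CDS problem with $s$ part of the input. This holds even when $s=\operatorname{diam}(G)\le n^\varepsilon$.*

*Proof.* Apply Theorem 2 with $\beta=\nu$, and reject if $\operatorname{diam}(G)\ne s$. Otherwise, accept exactly when the approximate solution has at most $kn^{1/8-\varepsilon}$ vertices. A "yes" instance is always accepted, and a "no" instance is rejected with probability at least $1/2$. Thus $\mathrm{NP}\subseteq\mathrm{coRP}$, which implies NP = ZPP. □

Randomized ETH asserts that, for some $c_0>0$, no bounded-error algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c_0\nu})$.

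**Corollary 3** (Fixed latency). *Assume randomized ETH. For every $\varepsilon$ and every constant $C$, there is a fixed $s$ for which no $O(n^C)$-time algorithm approximates the minimum latency-$s$ CDS problem within $n^{1/8-\varepsilon}$.*

*Proof.* Combine the sparsification lemma (Impagliazzo et al., 2001) with the linear-size reduction from 3-SAT to one-in-three satisfiability (Schaefer, 1978). The latter problem is an Exact Cover instance with a column for each literal and an equation $x+\bar x=1$ for each variable. Hence, for some $c'>0$, Exact Cover has no bounded-error algorithm running in time $2^{c'\nu}|A|^{O(1)}$.

For a fixed $\beta$, Theorem 2 produces the fixed latency $s=c_2\beta+1$. Given an $O(n^C)$-time approximation for this $s$, repeating the test in Corollary 2 decides Exact Cover in time $2^{c_1\max\{C,3\}\nu/\beta}|A|^{O(1)}$. This is a contradiction when $\beta$ is large enough. □

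## 4 An Approximation Algorithm

For comparison, we give an upper bound. Its balancing argument is the one used by Kuo (2018) for the routing cost variant.

**Proposition 1.** *For $s\ge2$, the minimum latency-$s$ CDS problem has a polynomial-time $\sqrt{sn(1+2\ln n)}$-approximation.*

*Proof.* For each pair $u,v$ at distance at most $s-2$, including $u=v$, fix a shortest path. Say that this path *covers* a nonadjacent pair $a,b$ if $a$ is adjacent to $u$ and $v$ is adjacent to $b$. The vertices of any family of paths covering all nonadjacent pairs form a latency-$s$ CDS.

Let $k=\gamma_s(G)$. The at most $k^2$ paths with both ends in an optimal solution form such a family. The greedy set cover algorithm therefore finds a family of at most $k^2(1+2\ln n)$ paths. The number of vertices on these paths is at most

$$\min\{n,\ sk^2(1+2\ln n)\}\le k\sqrt{sn(1+2\ln n)}.\qquad\square$$

## 5 Conclusion

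For $s=2$, the best polynomial-time ratio for latency-$s$ CDS has leading term $2\ln n$, unless P = NP. When $s$ is part of the input, the ratio must be polynomial in $n$, unless NP = ZPP.

Three questions remain. First, for $s\le n^\varepsilon$ with $\varepsilon$ tending to zero, our bounds place the optimal exponent between $1/8$ and $1/2$ without determining it. Second, the reduction in Theorem 2 is randomized, and we have not obtained the same exponent from P ≠ NP alone. Third, in Corollary 3 the latency depends on the exponent of the running time. We have not shown that a polynomial ratio is NP-hard for any single fixed $s$.
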